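# Prediction horizons of semidefinite relaxations for quantum quenches

Claude

*Autonomous unpublished manuscript*

## Abstract

Araújo, Garner and Navascués bound local observables of quenched spin systems through a complete hierarchy of semidefinite programs (SDPs). We determine the degree in the spin variables that this hierarchy needs in the worst case. For bounded nearest-neighbour interactions in $d$ dimensions, exactly known initial moments, fixed accuracy and evolution time $\tau$, that degree is of order $\tau^d$. For $d=1,2$ we exhibit finite inhomogeneous systems, in pure product states, on which the SDP returns exactly the trivial interval $[-1,1]$ until its moments can involve every site. For every $d$ we construct one translation-invariant Hamiltonian on which the interval is exponentially close to trivial below degree $c\tau^d$, for mixed initial states that depend on $\tau$. Finally, we solve the relaxation asymptotically on the infinite chain where it was first tested. If the SDP uses a window of $n$ sites with $n/4\tau\to s>0$, and its degrees grow faster than $\log\tau$, then its bounds converge to $\pm\frac2\pi\arccos\min(s,1)$.

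## 1. Introduction

Non-commutative polynomial optimization replaces a quantum state by a short list of its moments, and thereby yields certified bounds on systems too large to diagonalize [1]. Araújo, Garner and Navascués [2] extended the method to operators that obey differential equations. Their main application is a hierarchy of SDPs that brackets the average of a local observable at time $\tau$ after a quench. A level is specified by a degree $k_\sigma$ in the spin variables, a degree $k_t$ in time and, for infinite systems, a window size $n$. They prove convergence, obtain accurate bounds at low levels, and propose the method for two-dimensional models.

Their convergence theorem does not say how the level must grow with $\tau$. The Lieb–Robinson bound [3] suggests that a degree equal to the volume of the light cone is enough, but that costs about as much as diagonalizing the light cone. One could hope for much less, since positivity constrains operators far longer than those stored in the SDP. Operator spreading alone therefore proves no lower bound. One has to exhibit a false solution that meets every constraint exactly.

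We construct such solutions and show that the light-cone volume is the right answer in the worst case. For pure product states, the output can be exactly trivial up to $k_\sigma\approx\tau/\pi$ on a qubit chain, and up to $k_\sigma=\tau^2/4\pi^2$ on a square lattice of six-level systems. If mixed initial states are allowed, a single translation-invariant Hamiltonian forces $k_\sigma\geq c\tau^d$ in each dimension $d$. The moment matrices then have size $\exp(\Omega(\tau^d))$.

The infinite chain tested in [2] behaves differently. Logarithmic degree suffices for any fixed accuracy, although the observable spreads ballistically. The obstruction there is the window. The bounds are asymptotically tight up to $\tau=n/4$ and then separate according to an arccosine law, which no increase of the degrees can improve.

To our knowledge, these are the first lower bounds on the level of this hierarchy. Lawrence, McPeak and Neill [4] study a related continuous-time relaxation and anticipate an exponential cost, without proving it. Convergence rates for ground-state hierarchies appear in [5, 6]. McDonough, Yin, Lucas and Zhang [7] bound the cost of direct operator truncation, and give a protocol that they expect to saturate their bound. Our constructions borrow from state transfer and Hamiltonian computation, and we credit each ingredient where it is used.

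Section 2 recalls the hierarchy and states the light-cone upper bound. Sections 3 and 4 give the lower bounds for finite and infinite systems. Section 5 treats the chain of [2], and Section 6 concludes. The longer proofs are in the appendices.

## 2. The quench hierarchy

Consider $q$-level systems on a finite subset of $\mathbb Z^d$, or on all of $\mathbb Z^d$. We call a Hamiltonian $H$ *admissible* if it has one term per site and one per pair of nearest neighbours, each of norm at most $1$. Its interaction graph joins the pairs whose term is non-zero. We are given an initial state $\psi$ and a single-site observable $f$ with $\|f\|=1$, and we wish to bound $\psi(e^{iH\tau}fe^{-iH\tau})$. On the infinite lattice, $H$ and $\psi$ are translation-invariant (TI).

Let $\Lambda$ be the whole system if it is finite, and the window $\{1,\dots,n\}^d$ otherwise. Fix a Hermitian basis of single-site operators that contains the identity. For qubits we take $1,X,Y,Z$. Tensor products of basis elements are called *monomials*.

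Let $\mathbb M$ be the set of monomials acting on at most $k_\sigma$ sites of $\Lambda$, at mutual graph distances less than $k_\sigma$. Let $V$ be the span of products of two elements of $\mathbb M$. Thus $V$ is spanned by monomials on at most $2k_\sigma$ sites. For an operator-valued function $h(t)$ of the rescaled time $t\in[0,1]$, put

$$\mathcal Dh=\partial_th+i\tau[H,h].$$

The relaxation of [2] at level $\kappa=(k_\sigma,k_t,n)$ has three linear functionals as its variables. The functionals $b_0$ and $b_1$ act on $V$, and $\omega$ acts on polynomials in $t$ of degree at most $2k_t$ with coefficients in $V$. The constraints are as follows.

1. *Positivity.* All three are normalized, and $b_0(a^\dagger a),b_1(a^\dagger a)\geq0$ for $a\in\operatorname{span}\mathbb M$. Also $\omega(a^\dagger a)\geq0$ and $\omega((t-t^2)a^\dagger a)\geq0$ for polynomials $a$ with coefficients in $\operatorname{span}\mathbb M$, of degree at most $k_t$ and $k_t-1$ respectively.
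2. *Dynamics.* $\omega(\mathcal Dh)=b_1(h(1))-b_0(h(0))$ for $h=t^jo$ with $o\in V$ a monomial, whenever the left side is defined.
3. *Initial data.* $b_0=\psi$ on $V$.
4. *Local translation invariance (LTI).* On the infinite lattice, each functional takes equal values on monomials in its domain that are translates of each other.

We write $[l^\kappa,u^\kappa]\subset[-1,1]$ for the range of $b_1(f)$ over feasible points. In [2], condition 3 is replaced by membership in a convex set containing the true moments. Our version is the strongest such condition, so our lower bounds hold for all of them.

Our false solutions will come from curves of quantum states. We write $\theta=t\tau$ for the physical time.

**Lemma 1.** *Let $(\rho_\theta)_{0\leq\theta\leq\tau}$ be a piecewise continuous family of states on $\Lambda$, with $\rho_0=\psi$ on $V$. On the infinite lattice, assume that each $\rho_\theta$ satisfies LTI. Suppose that, for every monomial $o\in V$ with $[H,o]\in V$, the function $\rho_\theta(o)$ is continuous and piecewise differentiable, with derivative $\rho_\theta(i[H,o])$. Then $\rho_\tau(f)\in[l^\kappa,u^\kappa]$ for every $k_t$.*

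*Proof.* Take $b_0=\rho_0$, $b_1=\rho_\tau$ and $\omega(h)=\int_0^1\rho_{t\tau}(h(t))\,dt$. Condition 2 is the fundamental theorem of calculus, and the others are immediate. ∎

In particular, a Schrödinger trajectory may switch at any moment to another one with the same $2k_\sigma$-site marginals. Such a switch is also invisible to the program of [4], if its basis consists of operators on at most $k_\sigma$ sites.

We will compare our lower bounds with the following routine consequence of the Lieb–Robinson bound, proved in Appendix A.

**Proposition 2.** *For each $d$ there is a constant $C$ with the following property. Let $H$ be admissible, $\tau\geq1$, $0<\varepsilon<1$ and $r=\lceil C(\tau+\log\varepsilon^{-1})\rceil$. Suppose that $k_\sigma\geq(2r+3)^d$, $k_t\geq Cr^{d+1}$ and, on the infinite lattice, $n\geq2r+3$. Then $u^\kappa-l^\kappa\leq\varepsilon$.*

## 3. Lower bounds for finite systems

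A pure product state is determined by its single-site marginals, so no switch is possible at time zero. We therefore look for dynamics that hide a bit from all proper marginals, exactly, and later return it to one site.

**Theorem 3.** *In each of the following cases there are an admissible Hamiltonian on $N$ sites, a pure product state and a single-site observable such that*

$$[l^\kappa,u^\kappa]=[-1,1]\qquad\text{whenever }2k_\sigma<N,\text{ for every }k_t.$$

*(a) A chain of $N$ qubits, with $\tau\geq\pi N/2$.*

*(b) A set of $N=\lceil(L+1)^2/2\rceil$ six-level sites in $\mathbb Z^2$, with $L\geq1$ an integer and $\tau\geq\pi L$.*

Taking $L=\lfloor\tau/\pi\rfloor$ in (b), any non-trivial bound requires $k_\sigma>\tau^2/4\pi^2$.

### 3.1 Proof in one dimension

We use an Ising chain designed by Kay [8], with the state-transfer couplings of [9]:

$$H=\frac{\pi}{2\tau}\sum_{m=1}^{2N-1}\sqrt{m(2N-m)}\;T_m,\qquad T_{2j-1}=X_j,\quad T_{2j}=Z_jZ_{j+1}.$$

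It is admissible. By [8, Section II], $e^{-iH\tau/2}$ maps $|0\cdots0\rangle$ to an equal-weight superposition of $|0\cdots0\rangle$ and $|1\cdots1\rangle$, and $e^{-iH\tau}$ maps it to $|1\cdots1\rangle$ up to a phase. Since $H$ commutes with the global spin flip, the same holds with $0$ and $1$ exchanged.

At time $\tau/2$ the two trajectories agree on every proper subset of sites. Start from $|0\cdots0\rangle$ and take $f=Z_1$. Without a switch the final value is $-1$, and with a switch at $\tau/2$ it is $+1$. Lemma 1 gives (a). ∎

### 3.2 Proof in two dimensions

We need to alter about $L^2$ sites, with certainty, in time $O(L)$. Growth of a Young diagram from a corner has the right speed, and has been used for computation and spin amplification [10, 11, 12]. To make it exact we use the couplings of [9], which give a unitary form of Proctor's $\mathfrak{sl}_2$ action on diagrams in a box [13]. We first realize this growth with two-site terms.

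Order the cells of $\{1,\dots,L\}^2$ coordinatewise. A *diagram* $\lambda$ is a down-set of this order. For $0\leq a,b\leq L$ with $a+b$ even, define the block

$$B_{ab}=(\{a,a+1\}\times\{b,b+1\})\cap\{1,\dots,L\}^2,$$

and place it at $(\frac{a+b}2,\frac{a-b}2)\in\mathbb Z^2$. There are $N$ blocks, all non-empty. Each cell lies in exactly two blocks, which are nearest neighbours and share no other cell. Any two adjacent cells lie in a common block. Hence a set of cells is a diagram if and only if it meets every block in a down-set of that block.

The blocks are our sites. The basis states of a block are its down-sets, of which there are at most six. For $c\in B$, let $A_{B,c}$ add $c$ to a down-set not containing it if the result is a down-set, and give zero otherwise. Put $A_c=A_{B,c}\otimes A_{B',c}$, where $B,B'$ are the blocks containing $c$.

On the product states $|\lambda\rangle=\bigotimes_B|\lambda\cap B\rangle$, the operator $A_c$ adds $c$ and $A_c^\dagger$ removes it, whenever the result is a diagram. Otherwise they give zero. Define

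$$w(m)=L^2-m^2,\qquad U=\sum_{i,j}\sqrt{w(j-i)}\;A_{(i,j)},\qquad H=\frac\pi\tau(U+U^\dagger).$$

Each $A_c$ is a partial isometry with square zero, so $\|A_c+A_c^\dagger\|=1$ and $H$ is admissible.

We claim that

$$[U^\dagger,U]\,|\lambda\rangle=(L^2-2|\lambda|)\,|\lambda\rangle.\tag{1}$$

Diagrams are closed under unions and intersections. So adding one cell and removing a different one is possible in one order exactly when it is possible in the other, and the off-diagonal terms cancel.

The diagonal term is the sum of $w(j-i)$ over addable cells, minus its sum over removable cells. We may count addable cells in the infinite quadrant, because $w(\pm L)=0$. For $\lambda=\emptyset$ the result is $L^2$. Now add a cell with $j-i=m$. That cell turns from addable to removable. On each of the diagonals $m\pm1$, exactly one of two things happens: an addable cell appears, or a removable cell stops being removable. The total change is $w(m+1)+w(m-1)-2w(m)=-2$, which proves (1).

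By (1), $J_+=U$ and $J_z=|\lambda|-L^2/2$ are angular momentum operators on the span of the diagrams. The empty diagram is the lowest vector of a spin $L^2/2$, whose highest vector is the full square $|\mathrm{full}\rangle$. As $H=(2\pi/\tau)J_x$, we obtain

$$e^{-iH\tau/2}|\emptyset\rangle=\zeta|\mathrm{full}\rangle,\quad|\zeta|=1,\qquad e^{-iH\tau}|\emptyset\rangle=(-1)^L|\emptyset\rangle.$$

The block $B_{00}=\{(1,1)\}$ uses only two levels. Let $|*\rangle$ be a third level, annihilated by $A_{B_{00},(1,1)}$ and its adjoint. Let $|\mathrm{idle}\rangle$ have this block in $|*\rangle$ and all others empty. Only $(1,1)$ can be added to the empty diagram, so $H|\mathrm{idle}\rangle=0$.

The two states $(|\mathrm{idle}\rangle\pm|\emptyset\rangle)/\sqrt2$ are product states. At time $\tau/2$ they become $(|\mathrm{idle}\rangle\pm\zeta|\mathrm{full}\rangle)/\sqrt2$. The branches are orthogonal on every site, so all proper marginals agree. At time $\tau$, the observable $f=|*\rangle\langle\emptyset|+|\emptyset\rangle\langle*|$ on $B_{00}$ takes the values $\pm(-1)^L$. Take either state as $\psi$ and apply Lemma 1. ∎

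## 4. Lower bounds in the thermodynamic limit

The Hamiltonians above are inhomogeneous and tuned to $\tau$. With mixed initial states, one TI Hamiltonian serves for all times, in any dimension.

**Theorem 4.** *For every $d\geq1$ there are a finite local dimension, an admissible TI Hamiltonian on $\mathbb Z^d$, a single-site observable $f$ and a constant $c>0$ with the following property. For every sufficiently large $\tau$ there is a TI initial state such that*

$$l^\kappa\leq-1+e^{-c\tau},\qquad u^\kappa\geq1-e^{-c\tau}$$

*whenever $k_\sigma\leq c\tau^d$, for all $k_t$ and $n$. This state is the translation average of a periodic, mixed product state that is diagonal in a fixed local basis.*

Together with Proposition 2, this shows that the worst-case degree is $\Theta(\tau^d)$ at any fixed accuracy $\varepsilon<1$.

The proof is in Appendix B. The Hamiltonian computes the parity of order $\tau^d$ random bits and copies it to every site of their box. Low-degree moments cannot detect a parity constraint, a fact familiar from classical sum-of-squares lower bounds [14]. The work lies in running this computation in linear time, with a fixed time-independent Hamiltonian.

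We add two remarks, both justified at the end of Appendix B.

1. The same bounds hold for the finite system formed by one period, whose initial state is a product state.
2. There is also a single TI initial state, independent of $\tau$, such that $u^\kappa-l^\kappa\geq c/\log^2\tau$ for all large $\tau$ and all $k_\sigma\leq c\tau^d$.

## 5. Application: an arccosine law for the benchmark chain

The infinite system tested numerically in [2] is

$$H=\sum_{j\in\mathbb Z}X_jY_{j+1},\qquad\psi=|0\rangle^{\otimes\mathbb Z},\qquad f=Z_1.\tag{2}$$

It is a free-fermion model. The true average is the Bessel function $J_0(4\tau)$, which tends to zero. We find the limit of the SDP bounds.

**Theorem 5.** *In problem (2), let $\tau\to\infty$ and let $\kappa$ depend on $\tau$, with $n/4\tau\to s\in(0,\infty)$. Put*

$$A(s)=\frac2\pi\arccos\min(s,1).$$

*(a) For any choice of $k_\sigma$ and $k_t$, $\liminf u^\kappa\geq A(s)$ and $\limsup l^\kappa\leq-A(s)$.*

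*(b) If $\min(k_\sigma,k_t)/\log\tau\to\infty$, then $u^\kappa\to A(s)$ and $l^\kappa\to-A(s)$.*

The proof is in Appendix C. A fermion of momentum $p$ has velocity $4\cos p$, so $A(s)$ is the fraction of modes that can cross the whole window by time $\tau$. Part (a) lets those modes re-enter with chosen phases. Part (b) shows that the SDP keeps track of all the others.

To reach $A(s)$ within a fixed tolerance, the proof needs only $k_\sigma,k_t=O(\log\tau)$, which gives an SDP of size polynomial in $\tau$. Pauli strings of that length carry a vanishing fraction of the Hilbert–Schmidt norm of $e^{iH\tau}fe^{-iH\tau}$. Thus the hierarchy can work at degrees far below the length of the evolved observable.

## 6. Conclusion

For admissible Hamiltonians and known initial moments, the hierarchy of [2] needs degree $\Theta(\tau^d)$ in the worst case. In two dimensions this already holds for pure product states, with exactly trivial bounds below the threshold. On the chain (2), the degree is a minor cost and the window sets a sharp horizon at $\tau=n/4$.

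These lower bounds concern truncation by degree and by window. They do not exclude small SDPs built from operators chosen for a particular model. We also leave open whether pure product states can force degree $\tau^d$ when $d\geq3$, and whether the logarithmic loss in the second remark of Section 4 can be removed.

## Appendix A. Proof of Proposition 2

We first record what positivity says about norms.

**Lemma 6.** *Every feasible point has the following properties.*

*(a) Let $B\subset\Lambda$ be a connected set of at most $k_\sigma$ sites. Then $b_0$ and $b_1$ restrict to states on $B$. If $E(t)$ is a Hermitian polynomial of degree at most $2k_t$ supported on $B$, then $|\omega(E)|\leq\max_{[0,1]}\|E(t)\|$.*

*(b) For qubits, let $o,o'\in\mathbb M$ and let $P$ be a real polynomial of degree at most $2k_t$. Then $|\omega(Poo')|\leq\max_{[0,1]}|P|$.*

*Proof.* We use the matrix Markov–Lukács theorem [15]. A matrix polynomial of degree at most $2k_t$ that is positive semidefinite on $[0,1]$ is a sum of terms $a^\dagger a$ with $\deg a\leq k_t$, and terms $(t-t^2)a^\dagger a$ with $\deg a\leq k_t-1$.

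For (a), every operator on $B$ lies in $\operatorname{span}\mathbb M$. Apply the theorem to $\max\|E\|\pm E$.

For (b), assume $\max|P|=1$. For any phase $\zeta$, the scalar case of the theorem gives

$$0\leq\sum_\pm\omega\big((1\pm P)(o\pm\zeta o')^\dagger(o\pm\zeta o')\big)=4+4\operatorname{Re}\big(\zeta\,\omega(Poo')\big).\qquad∎$$

We now prove the proposition. On the infinite lattice, LTI lets us place $f$ at the centre of the window. Let $B$ be the ball of radius $r$ around $f$ in the interaction graph, and let $H_B$ collect the terms inside it. Set

$$F(t)=e^{i\tau(1-t)H_B}fe^{-i\tau(1-t)H_B},\qquad\text{so that}\qquad\mathcal DF=i\tau[H-H_B,F].$$

Only $O(r^d)$ terms $h$ contribute, each at distance at least $r$ from $f$. The Lieb–Robinson bound [3] gives $\|[h,F]\|\leq C'e^{v\tau-r}$, with $C'$ and $v$ depending only on $d$. For large $C$ it follows that $\|\mathcal DF\|\leq\varepsilon/4$.

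Let $\hat F$ be the Taylor polynomial of $F$ at $t=1$, of degree $2k_t$. The $m$th Taylor coefficient has norm at most $(2\tau\|H_B\|)^m/m!$, and $\tau\|H_B\|=O(r^{d+1})$. For large $C$ we therefore have $\|\mathcal D(F-\hat F)\|\leq\varepsilon/4$.

The polynomial $\mathcal D\hat F$ is supported on the ball of radius $r+1$, which has at most $k_\sigma$ sites. Conditions 2 and 3, with Lemma 6(a), give

$$|b_1(f)-\psi(\hat F(0))|=|\omega(\mathcal D\hat F)|\leq\varepsilon/2$$

for every feasible point. ∎

## Appendix B. Proof of Theorem 4

We drive a parity circuit by many Feynman clocks [16], each pushed forward by a domain wall as in [17]. We then show that the clocks act in the right order, up to an exponentially small error. Constants in this appendix depend only on $d$, and $L$ is a large integer.

### B.1 The clock

A *track* has positions $y\in\mathbb Z$, each empty or holding one particle. Initially a marked particle, the *head*, sits at $0$, and unmarked particles fill all negative positions. Particles hop to adjacent empty positions with amplitude $1$.

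The particles keep their order, so their displacements $\lambda_1\geq\lambda_2\geq\cdots$ form a Young diagram, and the head is at $\lambda_1$. The Hamiltonian is $U+U^\dagger$, where $U$ adds a cell in all possible ways. The argument for (1), with $w\equiv1$, gives $[U^\dagger,U]=1$ (compare [11]). Hence $e^{-\theta^2/2}e^{-i\theta U}|\emptyset\rangle$ solves the Schrödinger equation coordinatewise. Its amplitudes are

$$\varphi_\theta(\lambda)=e^{-\theta^2/2}(-i\theta)^{|\lambda|}\frac{\dim\lambda}{|\lambda|!},$$

where $\dim\lambda$ counts standard tableaux of shape $\lambda$.

By Schensted's theorem [18], $|\varphi_\theta|^2$ is the law of the shape of a uniform permutation whose size is Poisson with mean $\theta^2$. The first row $\lambda_1$ and first column $\lambda_1'$ are the lengths of its longest increasing and decreasing subsequences.

Call $\lambda$ *typical at time $\theta$* if

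$$\lambda_1,\lambda_1'\leq3\max(\theta,L),\qquad\text{and}\qquad\lambda_1\geq\theta/6\ \text{ in case }\theta\geq L.$$

The expected number of increasing subsequences of length $\ell$ is $\theta^{2\ell}/(\ell!)^2\leq(e\theta/\ell)^{2\ell}$, and likewise for decreasing ones. Moreover $\lambda_1\lambda_1'\geq|\lambda|$, and $|\lambda|<\theta^2/2$ has probability at most $e^{-\theta^2/8}$. So $\lambda$ is typical except with probability $e^{-\Omega(L)}$, uniformly in $\theta\geq0$.

### B.2 The circuit

Each site $x$ of the box $\{0,\dots,L\}^d$ carries an input bit, and an output bit initialized to $0$. The circuit has $2d$ stages.

Stage $r\leq d$ acts on the lines parallel to axis $r$ with $x_1=\dots=x_{r-1}=L$. On each line it applies CNOT gates to the input bits, from $x_r=0$ to $1$, then from $1$ to $2$, and so on. After stage $d$ the corner $(L,\dots,L)$ holds the total parity. The last gate of that stage also copies it to the corner's output bit.

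Stage $2d+1-r$ uses the same lines as stage $r$. It applies CNOT gates to the output bits, from $x_r=L$ to $L-1$ and onwards down to $0$. At the end, every output bit equals the parity. Within each stage, different lines are disjoint.

Set

$$a_r=40^rL,\qquad T=12a_{2d},\qquad M=7T.$$

Give every line of every stage its own track, cut to $|y|\leq M$. Fold the track along its line, storing position $y$ at the site with coordinate $\operatorname{dist}(y,2L\mathbb Z)$.

Between $y=a_r$ and $y=a_r+2L$, a track runs along its line once in each direction. For a track of stage $r$, attach the gates of its line, in order, to the $L$ bonds of the appropriate half of this stretch. A forward hop of the head across such a bond applies the gate, and a backward hop applies its inverse.

The sum of all hops is a nearest-neighbour Hamiltonian $H_L$ on the box. Each site stores a bounded number of track positions. Hence the local dimension is bounded, and the two-site terms belong to a finite list independent of $L$.

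### B.3 The clocks act in order

A configuration $\boldsymbol\lambda$ assigns a diagram to each track. Put $W(\boldsymbol\lambda)=W_{2d}\cdots W_1$, where $W_r$ is the ordered product of the stage-$r$ gates already passed by their heads. Call $\boldsymbol\lambda$ *good* if the following two conditions hold.

- Every diagram has $\lambda_1,\lambda_1'\leq M$.
- If a head of stage $r'$ is beyond $a_{r'}$, then every head of every stage $r<r'$ has reached $a_r+2L$.

Suppose that $\boldsymbol\lambda$ is good and that $\boldsymbol\lambda'$ follows from it by a forward hop with gate $g$, possibly the identity. Then

$$W(\boldsymbol\lambda')=g\,W(\boldsymbol\lambda).\tag{3}$$

Indeed, if $g$ is a gate of stage $r$, its head has not reached $a_r+2L$, so no later stage has started.

Call a configuration typical if all its diagrams are. For $\theta\leq2T$, every configuration within one hop of a typical one is good. The first condition holds because $6T+1\leq M$. For the second, a head beyond $a_{r'}$ forces $3\max(\theta,L)\geq a_{r'}$, so $\theta\geq a_{r'}/3>L$. Every head is then at position at least $a_{r'}/18-1$, which is at least $a_r+2L$ for $r<r'$.

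Let $|z\rangle$ be the initial state of the bits, and let $\varphi_\theta(\boldsymbol\lambda)$ be the product of the single-track amplitudes. Define

$$\Psi_\theta=\sum_{\boldsymbol\lambda\text{ good}}\varphi_\theta(\boldsymbol\lambda)\,|\boldsymbol\lambda\rangle\otimes W(\boldsymbol\lambda)|z\rangle.$$

By (3), all hops between two good configurations cancel in $(i\partial_\theta-H_L)\Psi_\theta$. The remaining terms come from hops between a good configuration and one that is not good. Both ends of such a hop are atypical, and each has only polynomially many neighbours in $L$.

There are polynomially many tracks, so the atypical configurations have total probability $e^{-\Omega(L)}$. The Cauchy–Schwarz inequality now gives $\|(i\partial_\theta-H_L)\Psi_\theta\|\leq e^{-\Omega(L)}$. Integrating,

$$\|e^{-iH_L\theta}\Psi_0-\Psi_\theta\|\leq e^{-\Omega(L)}\qquad(0\leq\theta\leq2T).$$

For $\theta\in[T,2T]$, typical heads are at positions at least $2a_{2d}$, so they have applied the entire circuit. Thus every output bit equals the input parity, except with probability $e^{-\Omega(L)}$.

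### B.4 Translation invariance and the switch

Add to each site a static label from a finite alphabet. The label selects, from our finite list, the terms coupling that site to its $d$ neighbours in the positive directions. The zero term is allowed. Summing these label-controlled terms over $\mathbb Z^d$ and dividing by a constant $J$ gives an admissible TI Hamiltonian $H$, independent of $L$. Let $f$ be $Z$ on the output bit.

Given $\tau$, choose $L$ with $\tau/J\in[T,2T]$. Set the labels so that they tile $\mathbb Z^d$ by uncoupled copies of $H_L/J$, and initialize the tracks and outputs as above.

Let $\psi_L$ have independent uniform input bits. Let $\psi_L^+$ and $\psi_L^-$ have the inputs of every box conditioned on even and odd parity, respectively. Average all three states over translations. They agree on every set of fewer than $(L+1)^d$ sites.

If $2k_\sigma<(L+1)^d$, the evolutions of $\psi_L^\pm$ therefore satisfy Lemma 1 with $\psi=\psi_L$. Their final values of $f$ are within $e^{-\Omega(L)}$ of $\pm1$. Since $L=\Theta(\tau)$, this proves the theorem. ∎

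For the first remark of Section 4, keep one box and omit the average. For the second, mix the states $\psi_{2^m}$, $m\geq1$, with weights $6/(\pi^2m^2)$. Given $\tau$, choose $L=2^m$ with $\tau/J\in[T,2T]$, and replace only that component by $\psi_L^\pm$.

## Appendix C. Proof of Theorem 5

On the window $\{1,\dots,n\}$, define the Majorana operators

$$\alpha_j=Z_1\cdots Z_{j-1}X_j,\qquad\beta_j=Z_1\cdots Z_{j-1}Y_j.$$

Then $Z_j=-i\alpha_j\beta_j$ and $X_jY_{j+1}=-i\beta_j\beta_{j+1}$. The part $H_\Lambda$ of $H$ inside the window commutes with every $\alpha_j$, and

$$i[H_\Lambda,\beta_j]=2(\beta_{j-1}-\beta_{j+1})\qquad(1<j<n).\tag{4}$$

Up to a phase, each monomial $o$ is a product of distinct Majorana operators. We call it even or odd according to their number. Translating an even monomial within the window shifts its Majorana indices.

The commutator $[H,o]$ is supported in the window exactly when $o$ commutes with $Y_1=\beta_1$ and with $X_n=iZ_1\cdots Z_n\beta_n$. In that case $[H,o]=[H_\Lambda,o]$. For even $o$, this condition says that $o$ contains neither $\beta_1$ nor $\beta_n$.

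### C.1 Proof of part (a)

Let $\mu$ be an even probability measure on the circle such that

$$\int e^{imp}\,d\mu(p)=0\qquad(0<|m|<n).\tag{5}$$

We first show that

$$\int\cos(4\tau\sin p)\,d\mu(p)\in[l^\kappa,u^\kappa].\tag{6}$$

Functions with $y(-p)=\overline{y(p)}$ have real inner products in $L^2(\mu)$. For such $y$, define on the fermionic Fock space over $L^2(\mu)$ the operators

$$\hat\alpha(y)=c^\dagger(y)+c(y),\qquad\hat\beta(y)=i\big(c^\dagger(y)-c(y)\big).$$

By (5), the functions $e^{ijp}$, $1\leq j\leq n$, are orthonormal. So, for each $\theta$, the assignment

$$\alpha_j\mapsto\hat\alpha(e^{ijp}),\qquad\beta_j\mapsto\hat\beta(e^{ijp-4i\theta\sin p})$$

respects the Majorana relations and represents the algebra of the window. Let $\rho_\theta$ be the vacuum state in this representation. Then $\rho_\theta(Z_j)=\int\cos(4\theta\sin p)\,d\mu$. In particular $\rho_0(Z_j)=1$, so $\rho_0=\psi$.

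Odd monomials have average zero, and so do their commutators with $H_\Lambda$. The images of $\beta_2,\dots,\beta_{n-1}$ evolve according to (4), because $-4i\sin p=2(e^{-ip}-e^{ip})$. The Leibniz rule then gives the equation of motion for every even monomial without $\beta_1$ and $\beta_n$. Finally, multiplication by $e^{ip}$ is unitary on $L^2(\mu)$, and its second quantization fixes the vacuum. This gives LTI, and Lemma 1 yields (6).

For $s\geq1$, take $\mu$ uniform. The integral is then $J_0(4\tau)\to0$, as required.

For $s<1$, fix a small $\eta>0$ and an integer $N\geq2$. Let $\chi$ be smooth and even, with $0\leq\chi\leq1-\eta$, and supported where $|\cos p|\geq s+\eta$. Let $K(x)=\sum_{|l|<N}(1-|l|/N)e^{ilx}\geq0$ be the Fejér kernel. For $x_0\in\{0,\pi\}$, put

$$w(p)=1+\chi(p)\big(K(4\tau\sin p+x_0)-1\big).$$

This function is even and at least $\eta$.

The $m$th Fourier coefficient of $w-1$ is a combination of the integrals $\int\chi(p)e^{i(4l\tau\sin p-mp)}dp$ with $0<|l|<N$. For $|m|<n$ and large $\tau$, the derivative of the phase has modulus at least $2\eta\tau$ on the support of $\chi$. Its higher derivatives are $O(\tau)$. Two integrations by parts bound each integral by $O(\tau^{-2})$, uniformly in $m$.

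Subtract from $w$ all Fourier modes of $w-1$ with $|m|<n$. This changes $w$ by $O(1/\tau)$ uniformly. For large $\tau$ the result is therefore the density, relative to $dp/2\pi$, of an even probability measure $\mu$ satisfying (5).

Since $\int\chi e^{4il\tau\sin p}dp\to0$ for every $l\neq0$, we get

$$\int\cos(4\tau\sin p)\,d\mu\longrightarrow\cos x_0\,\Big(1-\frac1N\Big)\int\chi\,\frac{dp}{2\pi}.$$

The set $\{|\cos p|>s\}$ has normalized measure $A(s)$. Suitable choices of $\eta$, $\chi$ and $N$ bring the limit arbitrarily close to $\pm A(s)$. ∎

### C.2 Proof of part (b)

The argument has three stages.

- We build a quadratic operator $R(t)$ that compares a static packet of $\alpha$ fermions with a moving packet of $\beta$ fermions that stays inside the window.
- The operator $R(0)$ annihilates $\psi$, and $R(t)$ is almost conserved. The SDP therefore knows that $R(1)$ almost annihilates the final state.
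- At $t=1$ the packets are far apart. A commutator with $R(1)$ then shows that their momenta contribute almost nothing to $b_1(Z_1)$.

Fix a small $\eta>0$ and put $\nu=4\tau/n$, so that $\nu\to1/s$. The notation $\tilde O$ hides powers of $\log n$. All estimates are uniform in $t\in[0,1]$ and over feasible points, with constants depending on $s$ and $\eta$.

**Step 1: cutoffs.** Take two disjoint compact subsets of an interval, or of the circle. There is a polynomial, respectively a trigonometric polynomial, of degree $O(\log n)$ with values in $[0,1]$, which is at most $1/n$ on the first set and at least $1-1/n$ on the second.

To see this, use Weierstrass's theorem to achieve the bounds $1/3$ and $2/3$ with a fixed polynomial. Then compose it with $z\mapsto\Pr[\mathrm{Bin}(m,z)>m/2]$, where $m=O(\log n)$, and apply Hoeffding's inequality.

For each sign, define

$$I_\pm=\{p\in[\eta,\pi-\eta]:4\eta\leq\pm s^{-1}\cos p\leq1-4\eta\}.$$

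Take a cutoff $\phi_\pm$ that is near $1$ on $I_\pm$, and near $0$ outside $\{p\in(0,\pi):3\eta<\pm s^{-1}\cos p<1-3\eta\}$. Put $F_\pm(p)=\phi_\pm(p)-\phi_\pm(-p)$. This function is real and odd, with $|F_\pm|\leq1$ everywhere and $|F_\pm|\geq1-2/n$ on $I_\pm\cup(-I_\pm)$. For large $\tau$,

$$|F_\pm(p)|\leq1/n\quad\text{unless}\quad2\eta\leq\pm\nu\cos p\leq1-2\eta.\tag{7}$$

Let $u_+=\eta$, $u_-=1-\eta$ and $\Gamma=3+1/s$. Take a cutoff $g_\pm$ on $[-\Gamma,\Gamma]$ with

$$g_\pm(u_\pm)\geq1-1/n,\qquad g_\pm(u)\leq1/n\ \text{ for }|u-u_\pm|\geq\eta.\tag{8}$$

Let $r=O(\log n)$ bound all these degrees. We will need only $k_\sigma\geq8r$ and $k_t\geq3r$, which hold for large $\tau$. In Steps 2 to 4 we fix one sign and write $F,g,u_*$.

**Step 2: a conserved band matrix.** Identify the basis vector $e_j$ of $\ell^2(\mathbb Z)$ with $e^{ijp}$, so that trigonometric polynomials act as band matrices. Let $xe_j=je_j$, and let $G=-4i\sin p$ be the generator in (4). Then $[G,x]=4\cos p$. Define

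$$\xi(t)=x/n-t\nu\cos p,\qquad B(t)=\tfrac12\big(Fg(\xi(t))+g(\xi(t))F\big),\qquad M(t)=B(t)^3.$$

The matrix $\xi$ is the usual conserved combination of position and velocity for a free particle. The derivation $\partial_t+\tau[G,\cdot\,]$ annihilates both $\xi$ and $F$, so

$$\partial_tM+\tau[G,M]=0.\tag{9}$$

The matrix $F$ is imaginary and antisymmetric, and $g(\xi)$ is real and symmetric. Hence $M$ is imaginary and antisymmetric. It has bandwidth at most $6r$ and degree at most $3r$ in $t$.

For $u\in[0,1]$, let $B_u(t)$ be multiplication by $F(p)g(u-t\nu\cos p)$. We claim that

$$\|(B(t)-B_u(t))e_j\|=\tilde O(1/n)\qquad\text{if }|j-un|=O(r).\tag{10}$$

Only indices within $O(r)$ of $un$ enter this expression. We may therefore replace $\xi$ by $\xi_u+\Delta$, where $\xi_u=u-t\nu\cos p$ and $\Delta$ is real and diagonal, with $\|\Delta\|=O(r/n)$. Since $\|\xi_u\|\leq\Gamma-1$, the operator polynomial $z\mapsto g(\xi_u+z\Delta/\|\Delta\|)$ has norm at most $1$ on $[-1,1]$. By Markov's inequality its derivative has norm at most $r^2$. So $\|g(\xi_u+\Delta)-g(\xi_u)\|\leq r^2\|\Delta\|$, which proves (10).

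By (7) and (8), $\|B_u(t)\|\leq1/n$ for $u\in\{0,1\}$ and all $t$. They also give $\|B_{u_*}(1)\|\leq1/n$ and $\|B_{u_*}(0)-F\|\leq1/n$. Applying (10) to each of the three factors of $M$, we obtain the following.

1. Entries of $M(t)$ in the window are $\tilde O(1)$.
2. Entries of $M(t)$ within $O(r)$ of either end of the window are $\tilde O(n^{-3})$.
3. For $j_*=\lfloor u_*n\rfloor$, we have $M(0)e_{j_*}=F^3e_{j_*}+\tilde O(1/n)$ and $M(1)Fe_{j_*}=\tilde O(1/n)$.

**Step 3: an almost conserved square.** Let $\Pi$ project onto the indices $2,\dots,n-1$, and put $M^\circ=\Pi M\Pi$. Define the Hermitian operator

$$R(t)=\sum_{j,l}M^\circ_{jl}(0)\,\alpha_j\alpha_l+\sum_{j,l}M^\circ_{jl}(t)\,\beta_j\beta_l.$$

It is a combination of $O(nr)$ Pauli strings of length at most $6r+1$. Their coefficients are real polynomials in $t$ of size $\tilde O(1)$. By (4) and (9),

$$\mathcal DR=\tau\sum_{j,l}\big([G,\Pi]M\Pi+\Pi M[G,\Pi]\big)_{jl}\,\beta_j\beta_l.$$

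The matrix $[G,\Pi]$ has a bounded number of non-zero entries, all at the ends of the window. So $\mathcal DR$ is a combination of $O(r)$ strings with coefficients $\tilde O(n^{-2})$.

Every monomial of $R^2$ is even and contains neither $\beta_1$ nor $\beta_n$. Its commutator with $H$ is a sum of products of two strings of length at most $6r+2$. Hence condition 2 applies to $R^2$, term by term. Lemma 6(b) then gives

$$b_1(R(1)^2)-b_0(R(0)^2)=\omega\big((\mathcal DR)R+R\,\mathcal DR\big)=\tilde O(1/n).$$

For $j\neq l$, the operator $\alpha_j\alpha_l+\beta_j\beta_l$ annihilates $|0\cdots0\rangle$, because $\beta_j|0\cdots0\rangle=i\alpha_j|0\cdots0\rangle$. Thus each such term of $R(0)$ has zero seminorm for $b_0$, and so does their sum. This step uses $b_0$ only on short intervals, where the weaker initial condition $b_0(Z_j)=1$ of [2] already determines it. We conclude that

$$b_1(R(1)^2)=\tilde O(1/n).\tag{11}$$

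**Step 4: a commutator.** Write $\alpha(y)=\sum_jy_j\alpha_j$ and $\beta(y)=\sum_jy_j\beta_j$. On trigonometric polynomials of degree at most $4r$, define a linear functional by

$$\Phi(e^{imp})=b_1(-i\alpha_j\beta_{j+m}).$$

By LTI it does not depend on $j$. Moreover $\Phi(1)=b_1(Z_1)$, and

$$b_1\big(-i\alpha(y)\beta(y')\big)=\Phi\big(y(-p)y'(p)\big)\tag{12}$$

whenever the indices in the support of $y$ are within $4r$ of those in the support of $y'$.

Let $Q=-i\alpha_{j_*}\beta(Fe_{j_*})$. The Majorana relations give

$$[R(1),Q]=-4i\Big(\alpha\big(M(0)e_{j_*}\big)\,\beta(Fe_{j_*})+\alpha_{j_*}\,\beta\big(M(1)Fe_{j_*}\big)\Big).$$

All strings here have length at most $7r+1$, so their averages are bounded by $1$. By item 3 of Step 2, equation (12) and the oddness of $F$,

$$b_1([R(1),Q])=-4\Phi(F^4)+\tilde O(1/n).$$

On the other hand, $R(1)$ and $Q$ lie in $\operatorname{span}\mathbb M$. Lemma 6(a) bounds $b_1(Q^\dagger Q)$ and $b_1(QQ^\dagger)$ by $\tilde O(1)$. By Cauchy–Schwarz and (11), the left side is $\tilde O(n^{-1/2})$. Hence $\Phi(F_\pm^4)\to0$ for both signs.

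**Step 5: the remaining momenta.** By (7), at each $p$ at least one of $|F_+|$ and $|F_-|$ is at most $1/n$. So the even trigonometric polynomial

$$w=1+n^{-4}-F_+^4-F_-^4$$

is non-negative. By the Fejér–Riesz theorem, $w(p)=y(-p)y(p)$ for a real vector $y$ supported on $4r+1$ consecutive sites of the window.

The operator $-i\alpha(y)\beta(y)$ acts on those sites and has norm $\|y\|^2=\int w\,dp/2\pi$. Equation (12), Lemma 6(a) and Step 4 now yield

$$|b_1(Z_1)|=|\Phi(w)|+o(1)\leq1-\frac{|I_+|+|I_-|}{\pi}+o(1).$$

As $\eta\to0$, the total length $|I_+|+|I_-|$ tends to $\pi-2\arccos\min(s,1)$. Therefore $\limsup u^\kappa\leq A(s)$ and $\liminf l^\kappa\geq-A(s)$. Together with part (a), this proves the theorem. ∎
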